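# THE TRADE-OFF BETWEEN CONVERGENCE RATE AND RESIDUAL ERROR FOR SMOOTH TIME-INVARIANT DELAYED GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental gradient methods that average delayed iterates can be tuned without knowing the delays. We determine what this robustness costs in residual error. We consider smooth strongly convex problems with condition number $Q\ge20$ and bounded gradient variance, and all methods that use one sampled gradient per step and a fixed differentiable update rule without time stamps. Suppose that such a method is stable and overshoots by at most a constant factor under delays up to $\tau_{\max}$, and that it converges with factor $1-\gamma$ once the delays stop, where $\gamma\le 1/(4\sqrt Q)$. If the delays are independent of the samples, the smallest possible normalized residual error is of order $\gamma$. If they may depend on past samples, it is of order $\gamma$ when $\gamma\tau_{\max}\sqrt Q$ is below one constant, and of order $\gamma^2Q\tau_{\max}$ when it is above another. The error thus jumps by a factor of order $\sqrt Q$ when the method becomes faster than worst-case tuning allows. Two accelerated iterations attain these bounds, and one of them has delay-independent coefficients.

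*Index Terms*— Incremental gradient, time-varying delays, acceleration, lower bounds.

## 1. INTRODUCTION

Large training sets are commonly spread over many machines, and learning then amounts to solving

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\frac1M\sum_{m=1}^Mf_m(x).\tag{1}$$

A server holds the iterate. At time $t$ it receives one delayed partial gradient

$$g(t)=\nabla f_{i(t)}\big(x(t-\tau(t))\big),\qquad 0\le\tau(t)\le\min\{t,\tau_{\max}\},\tag{2}$$

where the indices $i(t)$ are independent and uniform on $\{1,\dots,M\}$.

Classical methods subtract a multiple of $g(t)$ from the current iterate [1, 2]. Their step-size must shrink with $\tau_{\max}$, so they are slow even when the actual delays are small. Feyzmahdavian, Aytekin and Johansson [3] instead take the gradient step from the delayed iterate and average the result into the current one. They prove linear convergence to a neighborhood of the optimum, with a step-size and a residual error that are both independent of $\tau_{\max}$, and they observe a trade-off between the rate and this error. The same device appears in asynchronous federated learning [4] and in other delay-agnostic methods [5, 6].

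This paper asks which trade-offs are possible for any method of this kind. The answer depends on whether the delays are independent of the samples. They need not be, since the identity of the machine that has just reported can affect which iterate is distributed next.

Our main result is a lower bound for all differentiable time-invariant update rules. Such a rule can be fast without delays and safe under long delays only if a long delay cancels the effect of recent gradients. Delays that depend on past samples can then select which samples count. The resulting error grows linearly in $\tau_{\max}$, although every gradient is conditionally unbiased. For problems with bounded gradient variance we give two accelerated iterations that match the lower bounds up to constant factors.

One of these iterations also improves the guarantee of [3] for delays that are independent of the samples. With convex $L$-smooth components and gradient noise $\sigma^2$ at the optimum, it reaches error $\varepsilon$ in

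$$O\Big(Q+\tau_{\max}\sqrt Q+\frac{\sigma^2}{\mu\varepsilon}\Big)\tag{3}$$

steps, up to a logarithmic factor, with coefficients independent of $\tau_{\max}$ and $M$. The corresponding bound from [3] is $(1+\tau_{\max})(Q^2+Q\sigma^2/(\mu\varepsilon))$.

For comparison, the delay term of delayed stochastic gradient descent is $\tau_{\max}Q$ [7, 8], and $\tau_{\max}\sqrt Q$ is a lower bound for methods that stay in the span of the received gradients [7]. Methods that read time stamps reach the accelerated term by discarding stale gradients [9, 10]. Others adapt the step to the observed delay or filter the gradients [11, 12]. Our upper bounds do not improve on the orders available with discarding; they attain them with fixed linear updates.

Among methods with fixed coefficients, accelerated momentum tunings that depend on the delay are given in [13], and constant step-sizes that depend only on the number of workers in [14]. Adaptive schedulers are studied in [15], and delays that depend on the sample being processed in [16]. Without delays, the trade-off between rate and noise for time-invariant methods is studied in [17, 18]. We are not aware of an earlier lower bound on the price of delay-independent tuning.

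Section 2 gives a motivating example and defines the class of methods. Section 3 presents the two iterations, and Section 4 the lower bound. Section 5 concludes, and all proofs are in the appendix.

### 1.1. Notation and preliminaries

The Euclidean norm is $\|\cdot\|$. We write $x^*$ and $f^*$ for the minimizer and the optimal value of (1), and $\Delta=f(x(0))-f^*$. Each $f_m$ is differentiable, and we assume the following.

- **A1)** The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. We set $Q=L/\mu$.
- **A2)** There are $\sigma,\Lambda\ge0$ such that, for all $x$,
$$\frac1M\sum_{m=1}^M\|\nabla f_m(x)-\nabla f(x)\|^2\le\sigma^2+\Lambda\,(f(x)-f^*).$$

The case $\Lambda=0$ is that of bounded variance. If every $f_m$ is $L_{\max}$-smooth, as in [3], then A2) holds with $\sigma^2=\frac2M\sum_m\|\nabla f_m(x^*)\|^2$ and $\Lambda=4L_{\max}^2/\mu$. If the $f_m$ are also convex, one can take $\Lambda=4L_{\max}$ [19, Theorem 2.1.5].

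Delays are *oblivious* if the sequence $\tau$ is independent of the indices. They are *history-dependent* if $\tau(t)$ may in addition depend on $i(0),\dots,i(t-1)$. In both cases, $g(t)$ has conditional mean $\nabla f(x(t-\tau(t)))$.

## 2. RESIDUAL ERROR OF DELAYED GRADIENT ITERATIONS

The iteration of [3] is

$$x(t+1)=(1-\theta)x(t)+\theta\big(x(t-\tau(t))-\alpha g(t)\big).\tag{4}$$

Theorem 2 of [3] bounds its residual error by $O(\alpha)$, uniformly in $\tau_{\max}$. The proof treats the delays as fixed, and this restriction cannot be removed.

**Example 1** Let $n=1$, $M=2$ and $f_m(x)=\frac12(x-b_m)^2$ with $b_1=1$ and $b_2=-1$. Take $\theta=1$ and $\alpha\in(0,1)$. Let $\tau(t)=1$ if $i(t-1)=2$, and $\tau(t)=0$ otherwise. Conditioning on $i(t-1)$ shows that $\bar x(t)=\mathbb E\,x(t)$ satisfies

$$\bar x(t+1)=\frac{1-\alpha}2\big(\bar x(t)+\alpha+\bar x(t-1)\big),\qquad t\ge1.$$

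Hence $\b x(t)\to(1-\alpha)/2$, whereas $x^*=0$. The error does not vanish as $\alpha\to0$, although $\tau_{\max}=1$.

The delay in this example undoes the step taken by machine 2. To see whether a better design can avoid this, we consider a general class of methods.

A *smooth time-invariant method* keeps a finite-dimensional state $z(t)$ and runs

$$z(0)=\iota(x(0)),\qquad x(t)=\chi(z(t)),\qquad z(t+1)=\Psi\big(z(t),\,z(t-\tau(t)),\,g(t)\big).\tag{5}$$

The maps $\iota,\chi,\Psi$ vanish at the origin and are differentiable there, and $\chi\circ\iota$ is the identity. They may depend on $n$, $L$, $\mu$ and $\tau_{\max}$. They may not depend on $M$, $\sigma$, $t$, $i(t)$ or $\tau(t)$. The class contains (4), delayed gradient descent, and all their variants with constant-coefficient momentum or linear filters.

We call such a method $(K,\gamma)$-*tolerant* to delays $\tau_{\max}$, where $K\ge1$ and $\gamma\in(0,1)$, if it has two properties when run with exact gradients ($M=1$).

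- **T1)** For every $f$ satisfying A1), every $x(0)$, and every delay sequence bounded by $\tau_{\max}$ that vanishes from some time $t_0$ on,
$$f(x(t))-f^*\le K(1-\gamma)^{t-t_0}\Delta,\qquad t\ge t_0.$$
- **T2)** For $f=\frac\mu2\|x\|^2$ there are $K'$ and $q<1$ such that $\|z(t)\|\le K'q^t\|z(0)\|$ for all sufficiently small $z(0)$ and all delay sequences bounded by $\tau_{\max}$.

Thus $K$ bounds the overshoot that delays can cause, $\gamma$ is the speed once they stop, and T2) is internal stability. Iteration (4), with the step-sizes of [3], is tolerant to every $\tau_{\max}$ with $K=1$.

We measure residual error by the *noise gain*

$$G=\sup\ \frac{\mu}{\sigma^2}\,\big(\mathbb Ef(x(t))-f^*\big).$$

The supremum is over all $t$, all problems satisfying A1) and A2) with $\Lambda=0$ and $\sigma>0$, and all admissible delays, with $x(0)=x^*$. We write $G_{\rm o}$ for oblivious delays and $G_{\rm h}$ for history-dependent ones, so $G_{\rm o}\le G_{\rm h}$. Any guarantee of the form $\mathbb Ef(x(t))-f^*\le C\rho^t\Delta+\epsilon$ on this problem class must have $\epsilon\ge G\sigma^2/\mu$ in the worst case.

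## 3. TWO ACCELERATED DELAYED GRADIENT METHODS

Fix

$$\alpha=\frac1{2L},\qquad\kappa=\frac1{2\sqrt Q},\qquad\theta\in(0,\tfrac12],\qquad\gamma=\theta\kappa.$$

The state is $z=(y,v)$, with $y(0)=v(0)=x(0)$, and the iterate is $x=(y+\kappa v)/(1+\kappa)$. One step of Nesterov's method [19] with gradient $g$ is

$$T(z,g)=\Big(x-\alpha g,\ \ (1-\kappa)v+\kappa x-\frac\alpha\kappa g\Big).$$

This step can be taken from the delayed state, as in (4), or from the current state:

$$z(t+1)=(1-\theta)z(t)+\theta\,T\big(z(t-\tau(t)),g(t)\big),\tag{6}$$

$$z(t+1)=(1-\theta)z(t)+\theta\,T\big(z(t),g(t)\big).\tag{7}$$

The first choice works for every delay bound.

**Theorem 1** *Assume A1) and A2), run (6), and let*

$$\rho=1-\frac1{2/\gamma+4\tau_{\max}\sqrt Q}.$$

*(i) If the delays are oblivious and $9\gamma\Lambda\le\mu$, then*

$$\mathbb Ef(x(t))-f^*\le5\rho^t\Delta+9\gamma\,\frac{\sigma^2}\mu.$$

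*(ii) If the delays are history-dependent and $\Lambda=0$, then*

$$\mathbb Ef(x(t))-f^*\le6\rho^t\Delta+360\,\gamma\sqrt Q\,\big(1+2\gamma\tau_{\max}\sqrt Q\big)\frac{\sigma^2}\mu.$$

*(iii) Let the delays be history-dependent, with no bound on their size, and let $9\gamma\Lambda\le\mu$. If $x(0)$ is used in (2) at most $W$ times and every later iterate at most once, then*

$$\mathbb Ef\Big(\frac1t\sum_{s<t}x(s)\Big)-f^*\le9\Big(\frac1\gamma+2W\sqrt Q\Big)\frac\Delta t+9\gamma\,\frac{\sigma^2}\mu.$$

For convex $L$-smooth components, part (i) with $\gamma=\min\{1/(36Q),\ \mu\varepsilon/(18\sigma^2)\}$ gives (3). Part (iii) covers a server with $W$ workers that hands each new iterate to a single worker.

The second choice has a small error under history-dependent delays, but it must be tuned to the delay bound.

**Theorem 2** *Assume A1) and A2) with $\Lambda=0$, and let $\gamma\tau_{\max}\sqrt Q\le1/32$. For history-dependent delays, iteration (7) satisfies*

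$$\mathbb Ef(x(t))-f^*\le5(1-\gamma)^t\Delta+40\gamma\,\frac{\sigma^2}\mu.$$

## 4. A MATCHING LOWER BOUND

Our main result shows that no method of the form (5) combines the advantages of (6) and (7).

**Theorem 3** *Let a smooth time-invariant method, in any dimension $n$, be $(K,\gamma)$-tolerant to delays $\tau_{\max}$.*

*(i) Its noise gain satisfies $G_{\rm o}\ge\gamma/\big(8(1+\ln4K)\big)$.*

*(ii) Suppose that $Q\ge1+8\sqrt K$ and $\tau_{\max}\ge4S$, where*

$$S=\frac{2\sqrt K}{\gamma(\sqrt Q-1)}.$$

*Then*

$$G_{\rm h}\ge\frac{\tau_{\max}}{12288\,S^2}=\frac{\gamma^2(\sqrt Q-1)^2\,\tau_{\max}}{49152\,K}.$$

*Moreover, problems with only two machines give $G_{\rm h}\ge1/(768S)$.*

The idea is as follows. Consider a function with curvature $L$ on one side of its minimizer and $\mu$ on the other. A gradient from the steep side is $\sqrt Q$ times larger than the restoring gradient at the same level on the flat side. A method that recovers in $1/\gamma$ steps can therefore absorb only about $S$ copies of it. When one iterate is used for longer than that, the method must cancel the effect of earlier gradients.

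The delays in the proof exploit this cancellation. They depend only on the past indices and on the method's coefficients, and the error they produce is a displacement of the mean iterate. They use some iterates several times, which (2) allows. Theorem 1(iii) shows that, without such reuse, the averaged iterates of (6) avoid this error.

**Corollary 4** *Let $Q\ge20$ and $\gamma\le1/(4\sqrt Q)$. Let $G^*_{\rm o}$ and $G^*_{\rm h}$ be the infima of the noise gains over all smooth time-invariant methods that are $(5,\gamma)$-tolerant to delays $\tau_{\max}$. Then*

$$\begin{aligned}
\gamma/32&\le G^*_{\rm o}\le9\gamma&&\text{for every }\tau_{\max},\\
\gamma/32&\le G^*_{\rm h}\le40\gamma&&\text{if }\gamma\tau_{\max}\sqrt Q\le1/32,\\
2\cdot10^{-6}\,\gamma^2Q\tau_{\max}&\le G^*_{\rm h}\le735\,\gamma^2Q\tau_{\max}&&\text{if }\gamma\tau_{\max}\sqrt Q\ge24.
\end{aligned}$$

While $\tau_{\max}$ grows by a constant factor across the threshold, $G^*_{\rm h}$ grows from order $\gamma$ to order $\gamma\sqrt Q$. A method that is $(K,\gamma)$-tolerant to all delays, with fixed $K$ and $\gamma$ and with $Q\ge1+8\sqrt K$, cannot have a delay-independent residual error under history-dependent delays. We have not optimized the constants.

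## 5. CONCLUSIONS

For smooth time-invariant methods with bounded overshoot, we have determined the trade-off between speed, residual error and delay up to constant factors. Under oblivious delays, one accelerated iteration with delay-independent coefficients attains the optimal residual error. Under history-dependent delays, a method must either be as slow as worst-case tuning or accept an error of order $\gamma^2Q\tau_{\max}$. Avoiding both requires something outside the class, such as time stamps, or a rule against reusing iterates.

Our upper bounds for arbitrary history-dependent delays assume bounded variance, and the lower bound weakens as $K$ grows. We do not know whether either restriction can be removed.

## 6. APPENDIX

We first give three lemmas for the upper bounds. The first sharpens Lemma 3 of [3] when $\theta$ is small.

**Lemma 5** *Let $\theta\in(0,1]$, $\eta\in(0,1)$ and $\rho=1-\eta/(\tau_{\max}+1/\theta)$. Suppose that $r(t)\ge0$ and that a real sequence satisfies*

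$$w(t+1)\le(1-\theta)w(t)+\theta(1-\eta)\,w(t-\tau(t))+r(t).$$

*Then $w(t)\le U(t):=\rho^t\max\{w(0),0\}+\sum_{s<t}\rho^{t-1-s}r(s)$.*

*Proof:* Put $\delta=1-\rho$. Since $\delta\tau_{\max}+\delta/\theta=\eta$,

$$\rho^{\tau_{\max}}(1-\delta/\theta)\ge(1-\delta\tau_{\max})(1-\delta/\theta)\ge1-\eta.$$

Hence $1-\theta+\theta(1-\eta)\rho^{-\tau_{\max}}\le\rho$. Also $U(t+1)=\rho U(t)+r(t)\ge\rho U(t)$, so $U(t-\tau(t))\le\rho^{-\tau_{\max}}U(t)$. The claim follows by induction. ∎

The iterations (6) and (7) commute with translations, so in their analysis we take $x^*=0$ and $f^*=0$. We use the standard potential

$$V(z)=f(y)+\frac\mu4\|v\|^2.$$

It is convex, and $V(z(0))\le\frac32\Delta$. Note that $\kappa^2=\alpha\mu/2=\mu/(4L)$. Write $J\xi=(\alpha\xi,\alpha\xi/\kappa)$, so that $T(z,g+\xi)=T(z,g)-J\xi$.

**Lemma 6** *For all $z$ and $\xi$, we have $f(x)\le3V(z)$ and*

$$V(z-J\xi)\le V(z)-\langle\nabla V(z),J\xi\rangle+\frac3{8L}\|\xi\|^2,\qquad\sqrt{V(z-J\xi)}\le\sqrt{V(z)}+\sqrt{\frac3{8L}}\,\|\xi\|.$$

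*Proof:* The first displayed bound follows from smoothness and $\frac L2\alpha^2+\frac\mu4\alpha^2/\kappa^2=\frac3{8L}$. Since $\|\nabla f\|^2\le2Lf$, the function $\sqrt f$ is $\sqrt{L/2}$-Lipschitz. This and the triangle inequality give the second bound. Finally, $\|x-y\|\le\kappa(\|v\|+\|y\|)$ and $\frac\mu2\|y\|^2\le f(y)$, so

$$\sqrt{f(x)}\le\tfrac32\sqrt{f(y)}+\tfrac1{\sqrt2}\sqrt{\tfrac\mu4}\,\|v\|\le\sqrt{3V(z)}.\qquad∎$$

The next lemma is Nesterov's estimate for a shortened step whose gradient is taken at a perturbed point.

**Lemma 7** *Let $d=x-y$, $\lambda\in[\frac34,1]$, $\hat x=y+\lambda d+e$ and $g=\nabla f(\hat x)$. Then $z_\lambda=(1-\lambda)z+\lambda T(z,g)$ satisfies*

$$V(z_\lambda)\le(1-\lambda\kappa)V(z)-\frac{\lambda\alpha}{16}\|g\|^2+2L\|e\|^2.$$

*Proof:* Let $\phi(u)=f(\hat x)+\langle g,u-\hat x\rangle$. We have $y_\lambda=y+\lambda d-\lambda\alpha g=\hat x-e-\lambda\alpha g$. Smoothness and $\|e+\lambda\alpha g\|^2\le3\|e\|^2+\frac32\lambda\alpha^2\|g\|^2$ give

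$$f(y_\lambda)\le\phi(y)+\lambda\langle g,d\rangle-\tfrac58\lambda\alpha\|g\|^2+\tfrac32L\|e\|^2.$$

Next, $v_\lambda=u-(\lambda\alpha/\kappa)g$ with $u=(1-\lambda\kappa)v+\lambda\kappa x$. From $d=\kappa(v-x)$ we get $\kappa u=\kappa y+d+\kappa(1-\lambda)d$. Expanding the square and using $\lambda\kappa\le\frac12$,

$$\frac\mu4\|v_\lambda\|^2\le(1-\lambda\kappa)\frac\mu4\|v\|^2+\lambda\kappa\frac\mu4\|x\|^2-\frac{\lambda\kappa}{4\alpha}\|d\|^2-\lambda\langle g,\kappa u\rangle+\frac{\lambda\alpha}2\|g\|^2.$$

When the two bounds are added, the terms $\phi(y)+\lambda\langle g,d-\kappa u\rangle$ equal

$$(1-\lambda\kappa)\phi(y)+\lambda\kappa\,\phi(0)-\lambda\kappa(1-\lambda)\langle g,d\rangle.$$

Convexity gives $\phi(y)\le f(y)$. Strong convexity and $x-\hat x=(1-\lambda)d-e$ give

$$\phi(0)\le-\frac\mu2\|\hat x\|^2\le-\frac\mu4\|x\|^2+\mu(1-\lambda)^2\|d\|^2+\mu\|e\|^2.$$

Since $1-\lambda\le\frac14$ and $\lambda\kappa\mu\le L/2$, we obtain

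$$V(z_\lambda)\le(1-\lambda\kappa)V(z)-\frac{\lambda\alpha}8\|g\|^2+2L\|e\|^2+\lambda\kappa\Big[\frac{\|g\|\|d\|}4+\frac\mu{16}\|d\|^2-\frac{\|d\|^2}{4\alpha}\Big].$$

The bracket is at most $\alpha\|g\|^2/8$, because $\frac14\|g\|\|d\|\le\frac\alpha8\|g\|^2+\frac1{8\alpha}\|d\|^2$ and $\mu/16\le1/(32\alpha)$. As $\kappa\le\frac12$, the claim follows. ∎

Below, we write $\hat z(t)=z(t-\tau(t))$, $\hat g(t)=\nabla f(x(t-\tau(t)))$ and $\xi(t)=g(t)-\hat g(t)$. We condition on any randomness in the delays that is independent of the indices. Then $\hat z(t)$ is determined by $i(0),\dots,i(t-1)$, and the $\xi(t)$ are martingale differences.

### 6.1. Proof of Theorem 1

Lemma 7 with $\lambda=1$ and $e=0$ gives $V(T(\hat z,\hat g))\le(1-\kappa)V(\hat z)$. By A2) and Lemma 6, the conditional variance of $\xi(t)$ is at most $\sigma^2+3\Lambda V(\hat z(t))$. The condition $9\gamma\Lambda\le\mu$ is equivalent to $9\theta^2\Lambda/(8L)\le\theta\kappa/2$. Convexity of $V$ and Lemma 6 therefore give

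$$\mathbb EV(z(t+1))\le(1-\theta)\,\mathbb EV(z(t))+\theta\Big(1-\frac\kappa2\Big)\mathbb EV(\hat z(t))+\frac\gamma2\cdot\frac{3\gamma\sigma^2}\mu.\tag{8}$$

*Part (i).* The delays are now fixed, so Lemma 5 applies to $w(t)=\mathbb EV(z(t))-3\gamma\sigma^2/\mu$ with $\eta=\kappa/2$ and $r=0$. Its factor $\rho$ is the one in the theorem. Hence $\mathbb EV(z(t))\le\rho^tV(z(0))+3\gamma\sigma^2/\mu$, and $f(x)\le3V(z)$ gives the claim.

*Part (iii).* On every sample path, $\sum_{s<t}V(\hat z(s))\le\sum_{s<t}V(z(s))+WV(z(0))$. Summing (8) gives

$$\frac\gamma2\sum_{s<t}\mathbb EV(z(s))\le(1+\theta W)V(z(0))+t\,\frac\gamma2\cdot\frac{3\gamma\sigma^2}\mu.$$

The claim follows from Lemma 6 and convexity of $f$.

*Part (ii).* We argue on each sample path. Let $\zeta(0)=0$ and $\zeta(t+1)=(1-\theta)\zeta(t)+\theta\xi(t)$, and put $\tilde z(t)=z(t)+J\zeta(t)$. Then

$$\tilde z(t+1)=(1-\theta)\tilde z(t)+\theta\,T(\hat z(t),\hat g(t)).$$

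Define

$$Z(t)=\max_{s\le t}(1-\theta)^{t-s}\|\zeta(s)\|^2,\qquad w(t)=V(\tilde z(t))+\frac3{4\kappa L}Z(t).$$

Lemma 6 and Young's inequality give $V(z(t))\le(1+\kappa/2)\,w(t)$. Since $(1-\kappa)(1+\kappa/2)\le1-\kappa/2$, the hypothesis of Lemma 5 holds with $\eta=\kappa/2$ and

$$r(t)=\frac3{4\kappa L}\big(Z(t+1)-(1-\theta)Z(t)\big)\ge0.$$

We next bound $\mathbb EZ(t)$. We have $\mathbb E\|\zeta(t)\|^2\le\theta\sigma^2$, and $(1-\theta)^{-s}\zeta(s)$ is a martingale. By Doob's inequality, $X(j)=\max_{s\le j}(1-\theta)^{-2s}\|\zeta(s)\|^2$ has mean at most $4\theta\sigma^2(1-\theta)^{-2j}$. Now $X$ is nondecreasing, and $(1-\theta)^s=(1-\theta)^t+\theta\sum_{j=s}^{t-1}(1-\theta)^j$. Therefore

$$Z(t)\le(1-\theta)^{2t}X(t)+\theta\sum_{j<t}(1-\theta)^{t+j}X(j),$$

which gives $\mathbb EZ(t)\le8\theta\sigma^2$. Summation by parts yields

$$\sum_{s<t}\rho^{t-1-s}\big(Z(s+1)-(1-\theta)Z(s)\big)=Z(t)+(\rho-1+\theta)\sum_{s<t}\rho^{t-1-s}Z(s).$$

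Since $\rho\ge1-\theta$, the mean of this expression is at most $8\theta^2\sigma^2/(1-\rho)$. Lemma 5 now gives

$$\mathbb Ew(t)\le\rho^tV(z(0))+48\,\theta(1+\theta\tau_{\max})\,\sigma^2/\mu.$$

To finish, use $f(x(t))\le\frac{15}4w(t)$ and $\theta=2\gamma\sqrt Q$. ∎

### 6.2. Proof of Theorem 2

The hypothesis says that $\theta\tau_{\max}\le1/16$. We first show that the delayed iterate has the form required by Lemma 7. Put $\beta=(1-\kappa)/(1+\kappa)$ and $a=1-\theta(1-\beta)$. Under (7), the vector $d=x-y$ satisfies

$$y(t+1)=y(t)+\theta d(t)-\theta\alpha g(t),\qquad d(t+1)=a\,d(t)-\theta\alpha\beta g(t).$$

Fix $t$, and write $\tau=\tau(t)$ and $s=t-\tau$. Let $I$ be the set of integers $j\ge0$ with $t-\tau_{\max}\le j<t$, and set

$$D=\max_{j\in I\cup\{t\}}\Big\|\sum_{l=j}^{t-1}g(l)\Big\|.$$

For $s\le j\le t$, the vectors $\epsilon_j=d(j)-a^{j-t}d(t)$ satisfy

$$\epsilon_j=\theta(1-\beta)\sum_{l=j}^{t-1}\epsilon_l+\theta\alpha\beta\sum_{l=j}^{t-1}g(l).$$

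Since $\theta\tau\le1$, this implies $\max_j\|\epsilon_j\|\le\theta\alpha D$. Summing the recursion for $y$ gives $x(s)=y(t)+\lambda d(t)+e$, where

$$\lambda=a^{-\tau}\Big(1-\theta\sum_{l<\tau}a^l\Big),\qquad e=\epsilon_s-\theta\sum_{j=s}^{t-1}\epsilon_j+\theta\alpha\sum_{j=s}^{t-1}g(j).$$

We have $\lambda\ge1-\theta\tau\ge15/16$, and $\lambda\le1$ because $\theta\ge1-a$. Also $\|e\|\le\frac{33}{16}\theta\alpha D$.

The conditional mean of $z(t+1)$ is $(1-\theta/\lambda)z(t)+(\theta/\lambda)z_\lambda$, with $z_\lambda$ as in Lemma 7. By convexity and Lemmas 6 and 7,

$$\mathbb EV(z(t+1))\le(1-\gamma)\,\mathbb EV(z(t))-\frac\theta{32L}h(t)+\frac{5\theta^3}{2L}\mathbb ED^2+\frac{3\theta^2\sigma^2}{8L},$$

where $h(t)=\mathbb E\|\hat g(t)\|^2$.

Each partial sum of the $\xi(l)$ in $D$ is the sum over $I$ minus an initial segment. By Doob's inequality, their maximum has second moment at most $9\tau_{\max}\sigma^2$. Hence

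$$\mathbb ED^2\le2\tau_{\max}\sum_{j\in I}h(j)+18\tau_{\max}\sigma^2,$$

and so

$$\mathbb EV(z(t+1))\le(1-\gamma)\,\mathbb EV(z(t))-\frac\theta{32L}h(t)+\frac{5\theta^3\tau_{\max}}L\sum_{j\in I}h(j)+\frac{51\,\theta^2\sigma^2}{16L}.$$

Unroll this recursion. Each $h(j)$ appears once with a negative sign, and at most $\tau_{\max}$ times with a positive sign. The discount factors of the positive terms are larger by at most $(1-\gamma)^{-\tau_{\max}}\le32/31$. Since $5\theta^2\tau_{\max}^2\cdot\frac{32}{31}<\frac1{32}$, the total coefficient of $h(j)$ is negative. Using $\theta^2/(\gamma L)=4\gamma/\mu$, we get

$$\mathbb EV(z(t))\le(1-\gamma)^tV(z(0))+\frac{51}4\,\gamma\,\frac{\sigma^2}\mu.$$

Lemma 6 completes the proof. ∎

### 6.3. Proof of Theorem 3

*Step 1: reduction to a scalar linear method.* If $n>1$, apply the method to functions $f_m(x_1)+\frac\mu2\sum_{j>1}x_j^2$, with $x_j(0)=0$ for $j>1$. The last $n-1$ coordinates of $g(t)$ are functions of the delayed state that are differentiable at the origin, so they can be absorbed into $\Psi$. This gives a $(K,\gamma)$-tolerant scalar method whose noise gain is no larger. We may therefore take $n=1$.

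Now replace $f_m(x)$ by $\delta^2f_m(x/\delta)$ and scale the initial condition by $\delta$. This preserves $L$ and $\mu$, and multiplies $\sigma$ by $\delta$. Fix $t$, the indices and the delays. By induction on $t$, as $\delta\to0$ the scaled state $z(t)/\delta$ converges to the state of the linearized method

$$z(t+1)=Az(t)+Bz(t-\tau(t))+b\,g(t),\qquad x(t)=c\,z(t),\tag{9}$$

where $b$ is a column vector and $c$ is a row vector. Properties T1) and T2) pass to this limit. The delays that we use depend only on the indices, and there are finitely many index sequences of length $t$. Lower bounds on the noise gain of (9) therefore transfer to the original method.

Define

$$B_\mu=B+\mu bc,\qquad P=A+B_\mu,\qquad H_s=\sum_{j<s}A^j.$$

By T2) with zero delays, $P$ has spectral radius less than one.

*Step 2: proof of (i).* Run (9) without delays on $f=\frac\mu2(x-1)^2$ from $x(0)=0$. Then $x(t)=-\mu\sum_{j<t}cP^jb$, and T1) gives

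$$\Big|1+\mu\sum_{j<t}cP^jb\Big|\le\sqrt K\,(1-\gamma)^{t/2}.\tag{10}$$

For $t=\lceil\ln(4K)/\gamma\rceil$, the right side is at most $\frac12$. By the Cauchy–Schwarz inequality, $\mu^2\sum_{j<t}(cP^jb)^2\ge1/(4t)$.

Now take two machines with $f_m=\frac\mu2x^2\pm\sigma x$, and start at $0$. Without delays, $\mathbb Ex(t)^2=\sigma^2\sum_{j<t}(cP^jb)^2$. Hence $G_{\rm o}\ge1/(8t)$, which proves (i).

*Step 3: the method must forget.* Let $\ell=-\mu c(I-P)^{-1}$. Letting $t\to\infty$ in (10) gives $\ell b=1$. Since $\ell(I-P)=-\mu c$, it follows that $\ell(A+B)=\ell$. This is the integrator familiar from the control analysis of gradient methods [20]. At every step with zero delay and exact gradient,

$$\ell z(t+1)=\ell z(t)+f'(x(t)).\tag{11}$$

Fix $1\le s\le\tau_{\max}+1$. Start from $x(0)=1$, and use the delays $\tau(t)=t$ for $t<s$ and $\tau(t)=0$ afterwards. Then

$$z(s)=z_s+f'(1)\,H_sb,\tag{12}$$

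where $z_s$ does not depend on $f$. We apply this to three functions:

$$\frac\mu2x^2,\qquad\frac L2x^2,\qquad\frac L2\max\{x,0\}^2+\frac\mu2\min\{x,0\}^2.$$

For each of the first two, T1) gives $|cz(s)|\le\sqrt K$. Subtracting the two instances of (12),

$$\mu\,|cH_sb|\le\frac{2\sqrt K}{Q-1}\le\frac14.\tag{13}$$

For all three functions, T1) gives $x(t)\to0$. Since $z(t+1)=Pz(t)+b\,(f'(x(t))-\mu x(t))$ for $t\ge s$, we also have $z(t)\to0$. Thus (11) yields

$$\ell z(s)=-\sum_{t\ge s}f'(x(t)).$$

Note that $\sum_{j\ge0}(1-\gamma)^{j/2}\le2/\gamma$. For the first function, T1) therefore gives $|\ell z(s)|\le2\mu\sqrt K/\gamma$. For the third function, negative gradients occur only where the curvature is $\mu$, so

$$-f'(x(t))\le\sqrt{2\mu f(x(t))}\le\sqrt{K\mu L}\,(1-\gamma)^{(t-s)/2}.$$

Hence $\ell z(s)\le2\sqrt{K\mu L}/\gamma$ in that case. Subtracting the corresponding instances of (12),

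$$\sum_{j<s}\ell A^jb\le\frac{2\sqrt K}\gamma\cdot\frac{\sqrt{\mu L}+\mu}{L-\mu}=S.\tag{14}$$

The term $j=0$ equals $1$, so $S\ge1$. Taking $s=\lfloor2S\rfloor+1$ in (14), the terms with $1\le j\le\lfloor2S\rfloor$ have average at most $(S-1)/\lfloor2S\rfloor\le\frac12$. So there is an integer $N$ with $1\le N\le2S$ and $\ell A^Nb\le\frac12$. Since $\ell B_\mu=\ell(I-A)+\mu c$, inequality (13) gives

$$\ell B_\mu H_Nb=1-\ell A^Nb+\mu cH_Nb\ge\frac14.\tag{15}$$

*Step 4: the delays.* Let $f_m(x)=\frac\mu2x^2+\xi_mx$, where $\sum_m\xi_m=0$ and $\frac1M\sum_m\xi_m^2\le\sigma^2$. Start from $x(0)=x^*=0$. Divide time into blocks of $N$ steps, numbered from $0$. Put $u_k=z(kN)$, and $u_k=0$ for $k<0$.

Each block is *marked* or not, according to a fixed symmetric rule applied to its own indices. Let $p$ be the probability of a mark. Let $\omega=\mathbb E[\xi_{i(t)}\mathbf 1\{\text{the block of }t\text{ is marked}\}]$, which does not depend on $t$.

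Fix $R\ge1$ with $(R+1)N\le\tau_{\max}+1$. Throughout block $k$, every gradient is evaluated at the same state $\hat u_k=u_{k-l}$. Here $l$ is the least integer in $\{0,\dots,R-1\}$ such that block $k-l-1$ exists and is marked, and $l=R$ if there is none. If $k-l<0$, the initial state is used. These delays are history-dependent and at most $(R+1)N-1\le\tau_{\max}$.

By (9),

$$u_{k+1}=A^Nu_k+H_NB_\mu\hat u_k+\sum_{j<N}A^{N-1-j}b\,\xi_{i(kN+j)}.\tag{16}$$

The last sum has mean zero. The other terms are independent of block $k$. Therefore

$$\mathbb E\big[u_{k+1}\mathbf 1\{\text{block }k\text{ is marked}\}\big]=p\,\mathbb Eu_{k+1}+\omega H_Nb.$$

The marks of later blocks are independent of $u_{k+1}$ and of the mark of block $k$. Put $\pi_l=p(1-p)^l$ for $l<R$, and $\pi_R=(1-p)^R$. Then

$$\mathbb E\hat u_k=\sum_{l=0}^R\pi_l\,\mathbb Eu_{k-l}+\sum_{l<\min\{k,R\}}(1-p)^l\,\omega H_Nb.\tag{17}$$

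Equations (16) and (17) form a linear recursion for $\mathbb Eu_k$. Its input, the second sum in (17), is a sum of $R$ step functions of $k$.

Consider one step input of height $\nu$. The vector $\bar u=(I-P)^{-1}B_\mu\nu$ is an equilibrium, because $B_\mu(\bar u+\nu)=(I-A)\bar u$ and $H_N(I-A)=I-A^N$. From the onset of the step, the deviation from $\bar u$ solves the homogeneous recursion with constant initial history. That solution is the mean of noise-free trajectories of (9) in which the lags $l$ are drawn independently from $\pi$. By T2), it tends to zero.

By superposition, with $\varpi=\sum_{l<R}(1-p)^l$,

$$\mu\,\mathbb Ex(kN)\ \longrightarrow\ -\varpi\,\omega\ \ell B_\mu H_Nb.$$

Since $\mathbb Ef(x)-f^*\ge\frac\mu2(\mathbb Ex)^2$, inequality (15) gives

$$G_{\rm h}\ge\frac{\varpi^2\omega^2}{32\,\sigma^2}.\tag{18}$$

*Step 5: two choices of noise.* First take $M=2$, $\xi_m=\pm\sigma$ and $R=1$. Mark a block if its noise sum $Y$ is positive. We have $\mathbb EY^2=N\sigma^2$ and $\mathbb EY^4\le3N^2\sigma^4$, so Hölder's inequality gives $\mathbb E|Y|\ge\sigma\sqrt{N/3}$. Thus $\omega=\mathbb E|Y|/(2N)\ge\sigma/\sqrt{12N}$. By (18), $G_{\rm h}\ge1/(384N)\ge1/(768S)$.

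Next take $R=\lfloor(\tau_{\max}+1)/N\rfloor-1$. Since $\tau_{\max}\ge4S\ge2N$, we have $R\ge1$ and $3RN\ge(R+2)N>\tau_{\max}$. Let

$$M=2RN,\qquad\xi_m=\sigma\sqrt M\,\Big(\mathbf 1\{m=1\}-\frac1M\Big),$$

and mark a block if machine 1 reports in it. Then $p\le N/M=1/(2R)$. Consequently $\varpi\ge R/2$, and $\omega=\sigma(1-p)/\sqrt M\ge\sigma/(2\sqrt M)$. By (18),

$$G_{\rm h}\ge\frac{R^2}{512M}=\frac{RN}{1024N^2}\ge\frac{\tau_{\max}}{12288\,S^2}.$$

This proves (ii). ∎

### 6.4. Proof of Corollary 4

Take $\theta=2\gamma\sqrt Q\le\frac12$. With exact gradients, (6) satisfies

$$V(z(t+1))\le(1-\theta)V(z(t))+\theta(1-\kappa)V(\hat z(t)).$$

Hence $V(z(t))\le V(z(0))$ for all $t$, and $V$ contracts by $1-\gamma$ at every step with zero delay. This gives T1) with $K=5$. For the quadratic in T2), $V$ is a positive definite quadratic form, so Lemma 5 gives T2).

The proof of Theorem 2 bounds $V(z(t))$ for an arbitrary initial state. It therefore gives T1) and T2) for (7) when $\gamma\tau_{\max}\sqrt Q\le1/32$.

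The upper bounds now follow from Theorems 1(i), 2 and 1(ii), in that order. The lower bounds follow from Theorem 3 with $K=5$. Here we use $8(1+\ln20)<32$, and the fact that $Q\ge20$ implies $Q\ge1+8\sqrt5$, $(\sqrt Q-1)^2\ge0.6\,Q$ and $4S\le24/(\gamma\sqrt Q)$. ∎

## 7. REFERENCES

[1] A. Agarwal and J. C. Duchi, "Distributed delayed stochastic optimization," in *NIPS*, 2011.

[2] B. Recht, C. Ré, S. J. Wright, and F. Niu, "Hogwild!: A lock-free approach to parallelizing stochastic gradient descent," in *NIPS*, 2011.

[3] H. R. Feyzmahdavian, A. Aytekin, and M. Johansson, "A delayed proximal gradient method with linear convergence rate," in *IEEE International Workshop on Machine Learning for Signal Processing*, 2014.

[4] C. Xie, S. Koyejo, and I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934, 2019.

[5] K. Mishchenko, F. Iutzeler, J. Malick, and M.-R. Amini, "A delay-tolerant proximal-gradient algorithm for distributed learning," in *ICML*, 2018.

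[6] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Delay-agnostic asynchronous coordinate update algorithm," in *ICML*, 2023.

[7] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," in *ALT*, 2020.

[8] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," *Journal of Machine Learning Research*, vol. 21, 2020.

[9] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *NeurIPS*, 2023.

[10] A. Attia, O. Gaash, and T. Koren, "Faster stochastic optimization with arbitrary delays via asynchronous mini-batching," in *ICML*, 2025.

[11] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," in *NeurIPS*, 2022.

[12] A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain, "Asynchronous stochastic optimization robust to arbitrary delays," in *NeurIPS*, 2021.

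[13] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

[14] "Delay-independent constant stepsizes suffice for pure asynchronous SGD," arXiv:2612.47628.

[15] D. Alistarh, C. De Sa, and N. Konstantinov, "The convergence of stochastic gradient descent in asynchronous shared memory," in *PODC*, 2018.

[16] T. Dahan, R. Reshef, S. Goldstein, and K. Y. Levy, "Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum," arXiv:2605.02043, 2026.

[17] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," *IEEE Transactions on Automatic Control*, vol. 70, 2025.

[18] B. Van Scoy and L. Lessard, "The speed-robustness trade-off for first-order methods with additive gradient noise," arXiv:2109.05059, 2021.

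[19] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.

[20] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, no. 1, pp. 57–95, 2016.
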